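# GENERALIZED CROSS-VALIDATION IN ADDITIVE STOCHASTIC REGRESSION MODELS WITH A DIVERGING NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the choice, by generalized cross-validation (GCV), of a truncation parameter for each of the $p$ components of an additive stochastic regression, where $p$ may grow polynomially with the sample size $T$. The data are geometrically strongly mixing, and the errors are homoscedastic martingale differences satisfying moment conditions. The series functions are suitably bounded and have a well-conditioned Gram matrix, whose sampling error $\delta_T$ tends to zero. The largest model has polynomially fewer than $T$ terms and does not dominate the bias. Let $R_*$ be the oracle risk in units of $\sigma^2/T$. If $R_*/p\to\infty$, then GCV is asymptotically optimal, with relative excess loss $O_p(\sqrt{p/R_*}+\delta_T)$. In the worst case no selection rule improves on the term $\sqrt{p/R_*}$. If the correlations between components also fade uniformly at high frequencies, then every coordinatewise minimum of GCV is asymptotically optimal, and a polynomial-time search suffices. Without this last condition, no polynomial-time rule is asymptotically optimal in all such models unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

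*Key words and phrases:* Additive model, asymptotic optimality, chaining, computational complexity, coordinate search, generalized cross-validation, mixing condition, orthogonal series, truncation parameter.

## 1. Introduction

Additive models are used mainly because they remain estimable when there are many regressors (Stone (1985), Hastie and Tibshirani (1990)). Each component needs its own amount of smoothing, however, so the number of candidate fits grows exponentially with the number of regressors.

Consider the model

$$Y_t=g(X_t)+e_t,\qquad g(X_t)=g_0+\sum_{i=1}^p g_i(X_{ti}),\qquad t=1,\ldots,T,\tag{1.1}$$

where $g_0$ is a constant, $\{e_t\}$ is a martingale difference sequence, and $X_t$ may contain past responses. Gao, Tong and Wolff (2001), hereafter GTW, replaced each $g_i$ by $h_i$ terms of a series and chose $h=(h_1,\ldots,h_p)$ by GCV. Their Theorem 2.2 states that the loss of this choice, divided by the smallest attainable loss, is $1+o_p(T^{-\tau})$ for a certain $\tau>0$. They keep $p$ fixed, require the series functions to be uncorrelated across components and across time, and minimize over the whole grid. In their Remark 3.1 they ask whether a better selection rule exists.

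The classical optimality theory of Li (1987), Andrews (1991) and Shao (1997) assumes independent errors and a summability condition over the candidates. On a product grid with an interior optimum, that condition forces $p=O(\log T)$. For a single ordered family, Kneip (1994) obtained a remainder of the order of the square root of the oracle risk. See also Cavalier, Golubev, Picard and Tsybakov (2002), and Maillard (2021) for a finer local analysis in density estimation. Birgé and Massart (2001) treat exponentially large families under Gaussian noise. In that setting a union bound over our grid already gives asymptotic optimality, but with an extra logarithmic factor in the remainder. For dependent data, Baraud, Comte and Viennet (2001) proved oracle inequalities that cover additive autoregression, with leading constant larger than one.

For additive models, Mammen and Park (2005) analysed data-driven bandwidths with $p$ fixed. Growing $p$ is considered by Wahl (2014), Yao and Zhang (2020), Jirak, Meister and Rohde (2026) and Ferrere, Gamboa and Loubes (2026). These papers concern risk bounds, minimax rates or equivalence of experiments, rather than the ratio of the selected loss to the oracle loss.

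Smoothing parameters are often updated one at a time, as in the BRUTO algorithm described by Hastie and Tibshirani (1990). Coordinatewise minima in subset selection are studied by Hazimeh and Mazumder (2020). Hardness results for subset selection are due to Natarajan (1995), Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015). We know of no earlier asymptotic optimality theorem for a coordinate search over truncation parameters.

This paper extends the loss bound in Theorem 2.2 of GTW to diverging $p$ and correlated components, under the mixing, moment, conditioning and range assumptions of Section 2. We obtain the remainder $\sqrt{p/R_*}$ with no logarithmic factor, plus a Gram matrix error, and show that no rule improves on it in the worst case. We then show that coordinate search is asymptotically optimal when cross-correlations fade at high frequencies, and that the selection problem is computationally hard without such a condition. The main new tools are an entropy bound for projections onto sums of nested spaces and a near-separability property of GCV at its coordinatewise minima.

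Section 2 contains the procedure and the theorems. Section 3 works out the conditions and rates in three examples. Proofs are in the Appendix.

## 2. Simultaneous Selection Procedure

Let $f_{i1},f_{i2},\ldots$ be prescribed functions for the $i$th regressor. The candidate set is

$$H=\prod_{i=1}^p\{a_i,\ldots,N_i\},\qquad 0\le a_i\le N_i,\quad N_i\ge1 .$$

Put $N=(N_1,\ldots,N_p)$, $M=\sum_iN_i$ and $d(h)=1+\sum_ih_i$. Let $\hat g_h$ be the least squares (LS) fit of $Y_t$ on a constant and $\{f_{ij}(X_{ti}):j\le h_i,\ i\le p\}$, and let $RSS(h)$ be its residual sum of squares. Define

$$\hat D(h)=\frac1T\sum_{t=1}^T\{\hat g_h(X_t)-g(X_t)\}^2,\qquad GCV(h)=\frac{RSS(h)/T}{\{1-d(h)/T\}^2}.$$

Let $g_h$ be the projection of $g$ onto the same functions in $L^2$ of the law of $X_t$; this notation is used only with a vector subscript. With $\sigma^2=Ee_t^2$, put

$$R(h)=d(h)+\frac T{\sigma^2}E\{g(X_t)-g_h(X_t)\}^2,\qquad R_*=\min_{h\in H}R(h),\qquad B=R(N)-d(N).$$

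Thus $\sigma^2R(h)/T$ is the usual sum of variance and squared bias, and $\sigma^2B/T$ is the squared bias of the largest model.

For the analysis only, apply the Gram–Schmidt process to $1,f_{i1},\ldots,f_{iN_i}$ under the law of $X_{ti}$. We assume these functions are linearly independent, and call the result $1,\phi_{i1},\ldots,\phi_{iN_i}$. Let $\phi(X_t)\in\mathbb R^{M+1}$ list the constant and all the $\phi_{ij}(X_{ti})$, and put $\Gamma=E[\phi(X_t)\phi(X_t)^\top]$.

Everything may depend on $T$ except the constants $C,\lambda,\nu$ below.

**Assumption 2.1.** (i) The process $(X_t,Y_t)$ is strictly stationary, with strong mixing coefficients $\alpha(n)\le Ce^{-n/\ell}$ for some $\ell\ge1$.

(ii) With $\Omega_{t-1}=\sigma(X_1,\ldots,X_t,Y_1,\ldots,Y_{t-1})$, we have $E[e_t|\Omega_{t-1}]=0$, $E[e_t^2|\Omega_{t-1}]=\sigma^2>0$ and $E[e_t^4|\Omega_{t-1}]\le C\sigma^4$. Also $E|e_t|^\nu\le C\sigma^\nu$ for some $\nu\ge8$.

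**Assumption 2.2.** (i) Almost surely, $|g_i(X_{ti})|\le C\sigma$ and $\sum_{j\le k}\phi_{ij}^2(X_{ti})\le Ck$ for $1\le i\le p$ and $k\le N_i$.

(ii) The eigenvalues of $\Gamma$ lie in $[\lambda,1/\lambda]$, where $0<\lambda\le1$.

**Assumption 2.3.** $M=o(T^{1-4/\nu})$, $\delta_T:=\ell\log T\sqrt{M/T}\to0$, and $B\le R_*/2$.

**Remark 2.1.** (i) GTW take $\ell$ fixed and moments of all orders. We read their conditional fourth moment condition as a uniform bound. We let $\ell$ grow because, in an autoregression of order $p$, it is at least of order $p$.

(ii) The orthogonality condition of GTW corresponds to $\Gamma=I$. We require no orthogonality across components or across time.

(iii) The condition $B\le R_*/2$ says that the grid is long enough. No smoothness class is assumed.

**Definition 2.1.** The *relative excess loss* of $h\in H$ is $\mathcal E(h)=\hat D(h)/\min_{h'\in H}\hat D(h')-1$. A rule $\tilde h$ is *asymptotically optimal* if $\mathcal E(\tilde h)\to_p0$. We write $\hat h$ for any minimizer of $GCV$ over $H$.

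**Definition 2.2.** Two points of $H$ are *neighbours* if they differ in one coordinate, by any amount. Let $\mathcal L$ be the set of $h\in H$ such that $GCV(h')\ge(1-1/T)\,GCV(h)$ for every neighbour $h'$ of $h$.

The set $\mathcal L$ contains $\hat h$ and every coordinatewise minimum of $GCV$. Put

$$\rho_T=\sqrt{p/R_*}+\delta_T .$$

**Theorem 2.1.** *Let Assumptions 2.1–2.3 hold and let $R_*/p\to\infty$.*

(i) *Uniformly over $h\in H$,*

$$T\hat D(h)/\sigma^2=R(h)\{1+O_p(\rho_T)\}+b_T,\tag{2.1}$$

*where $b_T=\sigma^{-2}\sum_t\{g(X_t)-g_N(X_t)\}^2-B$ does not depend on $h$.*

(ii) *The GCV choice is asymptotically optimal. More precisely,*

$$\mathcal E(\hat h)=O_p(\rho_T),\qquad R(\hat h)/R_*-1=O_p(\rho_T).\tag{2.2}$$

**Theorem 2.2.** *Let $p\ge1$ and $k\ge4$ be integer sequences with $pk^2\le T^{1-\epsilon}$ for some $\epsilon>0$. Let the $X_t$ be i.i.d. uniform on $[0,1]^p$, and let the $e_t$ be i.i.d. $N(0,1)$ and independent of the regressors. Take $f_{ij}(x)=\sqrt2\cos(\pi jx)$, $H=\{0,\ldots,k\}^p$, $g_0=0$ and*

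$$g_i=T^{-1/2}(\sqrt k+\omega_i)f_{ik},\qquad \omega\in\{-1,1\}^p .$$

*These models satisfy Assumptions 2.1–2.3, with $pk/4\le R_*\le pk+1$ and $\delta_T=o(k^{-1/2})$. There is an absolute constant $c>0$ such that, for all large $T$, every selection rule $\tilde h$ satisfies*

$$\max_\omega P_\omega\{\mathcal E(\tilde h)\ge ck^{-1/2}\}\ge c .$$

We now turn to computation. Consider the following search.

(i) Start at $h=N$.

(ii) If some neighbour $h'$ has $GCV(h')<(1-1/T)\,GCV(h)$, move to $h'$ and repeat this step.

(iii) Otherwise return $h$.

Let $\kappa(k)$ be the operator norm of the matrix formed by the columns $(i,j)$ of $\Gamma-I$ with $j>k$, or zero if there are no such columns. It measures how strongly the terms beyond the $k$th are correlated with the other components. Put

$$\kappa_T=\sqrt{p/R_*}\sum_{m\ge0:\,2^m\le R_*/p}2^{m/2}\kappa(2^m).$$

Suppose $R_*/p\to\infty$. Then $\kappa_T\to0$ whenever $\kappa(k)$ is bounded by a null sequence that does not depend on $T$. If $\kappa(k)\le Ck^{-\gamma}$ with $\gamma>1/2$, then $\kappa_T=O(\sqrt{p/R_*})$.

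**Theorem 2.3.** (i) *If $M+1\le T/2$, the search returns a point of $\mathcal L$ after at most $4(M+1)$ moves and $O(M^2)$ LS fits.*

(ii) *Let the conditions of Theorem 2.1 hold and let $\kappa_T\to0$. Then*

$$\max_{h\in\mathcal L}\mathcal E(h)=O_p(\rho_T+\kappa_T).$$

**Theorem 2.4.** *There are a constant $c>0$ and a family of models with i.i.d. rational data and $p\asymp T^{1/5}$, satisfying the conditions of Theorem 2.1 uniformly, with the following property. Suppose that a randomized algorithm, given the values $Y_t$ and $f_{ij}(X_{ti})$, runs in time polynomial in $T$ and returns $\tilde h\in H$ with*

$$P\{\mathcal E(\tilde h)\le c\}\ge2/3$$

*in every model of the family with $T$ large. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Here BPP is the class of problems solvable in randomized polynomial time with bounded error.

**Remark 2.2.** With $k\to\infty$, Theorem 2.2 matches (2.2). So the question in Remark 3.1 of GTW has a negative answer in the worst-case sense. With $k$ bounded, it shows that the condition $R_*/p\to\infty$ cannot be dropped for any rule. That selectors pay a square-root price is a familiar phenomenon; see Juditsky, Rigollet and Tsybakov (2008). Our proof uses Assouad's hypercube method.

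**Remark 2.3.** In the models of Theorem 2.4, exhaustive minimization of GCV is asymptotically optimal by Theorem 2.1. The obstacle there is therefore purely computational. Theorem 2.3 removes it whenever $\kappa_T\to0$.

**Remark 2.4.** Our results concern the loss and the risk. We prove no counterpart of (2.12) of GTW, which concerns the distance between the selected and the oracle truncation parameters. Under our assumptions, distant values of $h$ can have the same risk. We also do not claim that the term $\delta_T$ is sharp, or that the rate in Theorem 2.2 is unbeatable at each fixed $g$.

## 3. Applications and Examples

**Example 3.1.** Let $p$ and $\ell$ be fixed and let Assumptions 2.1 and 2.2 hold. As in GTW, suppose that

$$E\{g(X_t)-g_h(X_t)\}^2\asymp\sum_ih_i^{-2(m_i+1)},\qquad m_i\ge1 .$$

Take $a_i\asymp T^{u_i}$ and $N_i\asymp T^{v_i}$, where $0<u_i\le1/(2m_i+3)<v_i<1/(2m_i+2)$. With $m=\min_im_i$, we have $R_*\asymp T^{1/(2m+3)}$, $B=o(R_*)$ and $\delta_T=O(T^{-3/8}\log T)$. Hence

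$$\mathcal E(\hat h)=O_p(T^{-1/(4m+6)}).$$

The exponent in (2.11) of GTW is smaller than both $\min_iu_i/2$ and $1/2-2\max_iv_i$. For $m_1=1$ and $m_2=3$ it is below $1/18$, whereas ours is $1/10$.

**Example 3.2.** Let $p$ grow. Suppose that Assumptions 2.1 and 2.2 hold for every $\nu$, with $\ell$ and $\sigma$ fixed, and that the squared bias is of order $\sum_i(1+h_i)^{-4}$. Take $a_i=0$ and $N_i=\lceil T^{1/5}\log T\rceil$. Then $R_*\asymp pT^{1/5}$ and $B=o(R_*)$.

GCV is asymptotically optimal for $p\le T^{4/5-\epsilon}$. This is nearly the whole range $p=o(T^{4/5})$ in which the oracle risk tends to zero. For $p\le T^{3/5}/\log^3T$ we get $\mathcal E(\hat h)=O_p(T^{-1/10})$, the same rate as for one component.

**Example 3.3.** Take the cosine basis on $[0,1]$. The bound on $\sum_j\phi_{ij}^2$ holds if the marginal densities are bounded away from zero. We give two designs for which Theorem 2.3 applies with $p$ unbounded.

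(i) Suppose that the maximal correlations of each $X_{ti}$ with the other regressors sum to at most $1-\lambda$. Then Assumption 2.2(ii) holds. Suppose also that the joint density of $(X_{ti},X_{tl})$, divided by the product of its marginals, is Hölder of order $\gamma\in(0,1]$ in each variable with constant $L_{il}=L_{li}$, where $\max_i\sum_{l\ne i}L_{il}\le C$. Jackson's approximation theorem bounds the $(i,l)$ block of the matrix defining $\kappa(k)$ by $CL_{il}k^{-\gamma}$. Schur's test then gives $\kappa(k)\le Ck^{-\gamma}$. For $\gamma>1/2$ the search attains the rate $\rho_T$.

(ii) Let $X_t$ have uniform marginals and a Gaussian copula whose correlation matrix $\Sigma$ has eigenvalues in $[\lambda,1/\lambda]$. In Hermite coordinates, the covariance operator of additive functions is the direct sum of the entrywise powers $\Sigma^{\circ n}$. Their eigenvalues also lie in $[\lambda,1/\lambda]$, which gives Assumption 2.2(ii); see Guo and Zhang (2022). Bounding row sums gives $\|\Sigma^{\circ n}-I\|\le\lambda^{-2}(1-\lambda)^{n-2}$ for $n\ge2$. Each of the finitely many low-order Hermite functions is approximated in $L^2$ by its cosine series. Hence $\kappa(k)\to0$ uniformly in $p$.

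## Appendix

### A.1. Technical lemmas

We take $\sigma=1$ and $g_0=0$, and drop the subscript $T$ from $\delta_T$ and $\rho_T$. The letter $C$ denotes varying constants that depend only on those in the assumptions. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_r$ is the $L^r$ norm. The conditions of Theorem 2.1 are in force, although Lemma A.1(i) does not use $R_*/p\to\infty$.

Let $\Phi$ have rows $T^{-1/2}\phi(X_t)^\top$. Let $e$ and $\bar G$ have entries $e_t$ and $(g-g_N)(X_t)$. Put

$$\hat\Gamma=\Phi^\top\Phi,\qquad \hat\Gamma_e=\frac1T\sum_te_t^2\phi(X_t)\phi(X_t)^\top,\qquad \xi=\Phi^\top e,\qquad\zeta=\Phi^\top\bar G,\qquad Z=\Gamma^{-1/2}\xi .$$

For $0\le h\le N$, let $I_h$ be the coordinate projection that keeps the constant and the coordinates $(i,j)$ with $j\le h_i$. Write $g_h=T^{-1/2}\beta_h^\top\phi$, $\mu=\beta_N$ and $z_h=\mu-\beta_h$. Then

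$$I_h\beta_h=\beta_h,\qquad I_h\Gamma z_h=0,\qquad z_h^\top\Gamma z_h=R(h)-d(h)-B.\tag{A.1}$$

Let $\Pi_h$ be the orthogonal projection onto the range of $\Gamma^{1/2}I_h$, and put $Q(h)=\|\Pi_hZ\|^2-d(h)$. If $S$ is the set of coordinates kept by $I_h$, then $\|\Pi_hZ\|^2=\xi_S^\top\Gamma_{SS}^{-1}\xi_S$.

Let $\mathcal F_t=\sigma(X_s,Y_s:s\le t)$, trivial for $t\le0$, and let $q=\lceil C_0\ell\log T\rceil$. The covariance inequality for mixing variables (Hall and Heyde (1980), Theorem A.5) gives

$$E\big|E[\psi(X_t)|\mathcal F_{t-q}]-E\psi(X_t)\big|\le4\alpha(q)\sup|\psi| .$$

We apply this to polynomially many functions, each bounded by a fixed power of $T$. For $C_0$ large, the errors made in replacing these conditional expectations by means are smaller in $L^4$ than any prescribed power of $1/T$. We call such errors negligible and omit them.

If $W_t$ is $\mathcal F_t$-measurable, then $W_t-E[W_t|\mathcal F_{t-q}]$ is a martingale difference sequence along each residue class modulo $q$. Hence

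$$E\Big\|\sum_t(W_t-E[W_t|\mathcal F_{t-q}])\Big\|^2\le q\sum_tE\|W_t\|^2.\tag{A.2}$$

The inequalities of Burkholder and Rosenthal (Hall and Heyde (1980), Theorems 2.10 and 2.12) give, for martingale differences $D_t$ and $\Omega_{t-1}$-measurable $x_t$,

$$\Big\|\sum_tD_t\Big\|_4^2\le C\sum_t\|D_t\|_4^2,\qquad\Big\|\sum_tx_te_t\Big\|_4^2\le C\Big\|\sum_tx_t^2\Big\|_2.\tag{A.3}$$

**Lemma A.1.** (i) *For a suitable $C$, the event $\mathcal G=\{\|\hat\Gamma-\Gamma\|\le C\delta,\ \hat\Gamma_e\preceq\Gamma+C\delta I\}$ has probability tending to one.*

(ii) $\|\zeta\|=O_p(\delta\sqrt{R_*})$.

(iii) *Let $\mathcal D_i=\{\min(2^m,N_i):m\ge0\}$. Uniformly over $h\in\prod_i\mathcal D_i$,*

$$\|I_h\xi\|^2-d(h)=O_p(\rho)\{d(h)+R_*\}.$$

**Proof.** (i) We use Theorem 1.2 of Tropp (2011). For symmetric $n\times n$ martingale differences $W_t$ with $\|W_t\|\le L$,

$$P\Big\{\lambda_{\max}\Big(\sum W_t\Big)\ge x,\ \Big\|\sum E_{t-1}W_t^2\Big\|\le V\Big\}\le n\exp\Big(-\frac{x^2}{2V+2Lx/3}\Big).$$

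Write $U_t=\phi(X_t)\phi(X_t)^\top$. Then $\|U_t\|\le CM$ and $U_t^2\preceq CMU_t$. With probability tending to one, $\|E[U_t|\mathcal F_{t-q}]-\Gamma\|\le1/T$ for all $t$. Apply the inequality to $\pm(U_t-E[U_t|\mathcal F_{t-q}])$ in each residue class, with $L=CM$, $V=CMT/q$ and $x$ a large multiple of $\sqrt{MT\log T/q}$. Adding the $q$ classes gives $\|\hat\Gamma-\Gamma\|\le C\sqrt{qM\log T/T}\le C\delta$.

Next put $\tau=\sqrt{T/M}$ and $\tilde e_t^2=e_t^2\,1\{e_t^2\le\tau\}$. We have $P(\max_te_t^2>\tau)\le CT(M/T)^{\nu/4}\to0$. Apply the inequality to $U_t(\tilde e_t^2-E[\tilde e_t^2|\Omega_{t-1}])$, with $L=C\sqrt{MT}$, $V=CMT$ and $x$ a large multiple of $\sqrt{MT}\log T$. This $V$ bounds the predictable variation when $\|\hat\Gamma\|\le C$. Since $E[\tilde e_t^2|\Omega_{t-1}]\le1$, we obtain $\hat\Gamma_e\preceq\hat\Gamma+C\delta I$ with probability tending to one.

(ii) The vector $\phi(X_t)(g-g_N)(X_t)$ has mean zero. By (A.2), $E\|\zeta\|^2\le CqMB/T\le C\delta^2R_*$.

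(iii) Put $Q_i(k)=\sum_{j\le k}(\xi_{ij}^2-1)$ and $\epsilon_k=q\sqrt{k/T}$. We first show that

$$\|Q_i(k)\|_4\le C(\sqrt k+k\epsilon_k).\tag{A.4}$$

Let $\varphi_t=(\phi_{ij}(X_{ti}))_{j\le k}$, $S_t=\sum_{s\le t}\varphi_se_s$ and $x_t=\varphi_t^\top S_{t-q}$. Then

$$TQ_i(k)=\sum_t(\|\varphi_t\|^2e_t^2-k)+2\sum_te_t\varphi_t^\top(S_{t-1}-S_{t-q})+2\sum_tx_te_t .$$

Applying (A.3) in each residue class bounds the $L^4$ norm of the first sum by $Ck\sqrt{qT}$. The second sum is a martingale whose increments have $L^4$ norm at most $Ckq$, so its norm is at most $Ckq\sqrt T$.

For the third sum, (A.2) and (A.3) show that each coordinate of $S_t$ has squared $L^4$ norm at most $C(T+\sqrt{qTk})\le CT$. Thus $\big\|\|S_t\|^2\big\|_2\le CTk$ and $\|x_t^2\|_2\le CTk^2$. Moreover $E[x_t^2|\mathcal F_{t-q}]=\|S_{t-q}\|^2$ up to an error that is negligible in $L^2$, by Hölder's inequality and the eighth moment bound. So (A.2) gives

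$$\Big\|\sum_tx_t^2\Big\|_2\le C(T^2k+\sqrt{qT}\,Tk^2).$$

By (A.3), the third sum has $L^4$ norm at most $CT\{\sqrt k+k(q/T)^{1/4}\}$. Since $k(q/T)^{1/4}\le(\sqrt k\cdot k\epsilon_k)^{1/2}$, (A.4) follows.

Now consider the pairs $(i,k)$ with $k\in\mathcal D_i$. Over those with $k\epsilon_k>\sqrt k$,

$$E\max\{Q_i(k)/k\}^2\le C\sum_i\sum_{k\in\mathcal D_i}\epsilon_k^2\le C\delta^2 .$$

For the others, put $\eta=\sqrt{p/R_*}$. Then (A.4) gives $E(|Q_i(k)|-\eta k)_+\le C\min(\sqrt k,\eta^{-3}k^{-1})$. The sum of these bounds over all pairs is at most $Cp/\eta=C\eta R_*$. Therefore, uniformly in $h$,

$$\sum_i|Q_i(h_i)|\le\{\eta+O_p(\delta)\}d(h)+O_p(\eta R_*).$$

The constant coordinate contributes $O_p(1)$. ∎

The next lemma combines an inequality of Delyon (2009) with the argument of Hsu, Kakade and Zhang (2012).

**Lemma A.2.** *For nonrandom $u$, nonrandom $W\succeq0$ with $\|W\|\le\lambda^{-2}$, and $x>0$,*

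$$P\{\mathcal G,\ |u^\top\xi|>C\|u\|\sqrt x\}\le2e^{-x},\tag{A.5}$$

$$P\{\mathcal G,\ Z^\top WZ-\operatorname{tr}W>C(\delta\operatorname{tr}W+\sqrt{x\operatorname{tr}W}+x)\}\le e^{-x}.\tag{A.6}$$

**Proof.** For real $y$ we have $\exp(y-y^2/6)\le1+y+y^2/3$. Indeed, the logarithm of the right side minus that of the left vanishes at zero and has derivative $y^3/\{9(1+y+y^2/3)\}$. Take $y=T^{-1/2}u^\top\phi(X_t)e_t$ and condition successively on $\Omega_{T-1},\ldots,\Omega_0$. This gives

$$E\exp\big(u^\top\xi-\tfrac16u^\top\hat\Gamma_eu-\tfrac13u^\top\hat\Gamma u\big)\le1 .$$

Hence $E[1_{\mathcal G}e^{u^\top Z}]\le e^{v\|u\|^2/2}$ for all $u$, with $v=1+C\delta$. This implies (A.5).

Now take $u=\sqrt{2a}\,W^{1/2}\gamma$ with $a>0$, and integrate over a standard normal vector $\gamma$. We get $E[1_{\mathcal G}e^{aZ^\top WZ}]\le Ee^{av\gamma^\top W\gamma}$. For $0<b<1/(2\|W\|)$,

$$\log Ee^{b(\gamma^\top W\gamma-\operatorname{tr}W)}\le\frac{b^2\operatorname{tr}W^2}{1-2b\|W\|}.$$

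As in Lemma 1 of Laurent and Massart (2000), Chernoff's bound then yields

$$P\{\mathcal G,\ Z^\top WZ>v(\operatorname{tr}W+2\sqrt{x\operatorname{tr}W^2}+2\|W\|x)\}\le e^{-x},$$

and (A.6) follows. ∎

We shall use the fact that at most $\{e(L+1)\}^p$ vectors of $p$ nonnegative integers have sum at most $Lp$. Put $H_n=\{h\in H:R(h)\le n\}$.

**Lemma A.3.** *Let $r_j=\lambda^{-1/2}(1-\lambda^2/2)^j$ and $n\ge R_*$. There are nested partitions of $H_n$, indexed by $j\ge0$, such that the $j$th has at most $e^{Cpj^2}$ cells. Each of its cells has a nonrandom centre $c$ with $\|\beta_h-c\|\le r_j\sqrt n$ for all $h$ in the cell. For $j=0$ the centre is $\mu$.*

**Proof.** The case $j=0$ follows from (A.1). Given a cell at level $j$ with centre $c$, put $x=c+\lambda\Gamma(\mu-c)$. For $h$ in the cell,

$$x-\beta_h=(I-\lambda\Gamma)(c-\beta_h)+\lambda\Gamma z_h .$$

Since $\|I-\lambda\Gamma\|\le1-\lambda^2$ and $\|\lambda\Gamma\|\le1$, (A.1) gives

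$$\|I_hx-\beta_h\|\le(1-\lambda^2)r_j\sqrt n,\qquad\|(I-I_h)x\|\le\|x-\beta_h\|\le2\sqrt{n/\lambda}.$$

Let $\theta=\lambda^2r_j/2$ and $t_i(k)=\sum_{l>k}x_{il}^2$. Label $h$ by the integers $\lfloor p\,t_i(h_i)/(\theta^2n)\rfloor$, $i\le p$. Their sum is at most $4p/(\lambda\theta^2)$, so there are at most $e^{Cp(j+1)}$ labels. If $h$ and $h'$ have the same label, then

$$\|I_hx-I_{h'}x\|^2=\sum_i|t_i(h_i)-t_i(h_i')|\le\theta^2n .$$

Split the cell by labels, and give each part the centre $I_{h'}x$ for one of its members $h'$. The new radius is at most $\{(1-\lambda^2)r_j+\theta\}\sqrt n=r_{j+1}\sqrt n$. Multiplying the numbers of labels over the levels gives the count. ∎

**Lemma A.4.** $\max_{h\in H}\{|z_h^\top\xi|+|Q(h)|\}/R(h)=O_p(\rho)$.

**Proof.** We use Dudley's chaining method. Fix a large constant $A$. For $l\ge1$ put $n=2^lR_*$ and $y=Apl$. We bound both terms over $H_n$, on $\mathcal G$.

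*The linear term.* Let $c_j(h)$ be the centre of the level-$j$ cell containing $h$. Then $z_h=\sum_{j\ge1}\{c_{j-1}(h)-c_j(h)\}$. The $j$th summand has norm at most $2r_{j-1}\sqrt n$ and takes at most $e^{Cpj^2}$ values. Apply (A.5) to each value with $x=j^2y$. Outside an event of probability $Ce^{-y/2}$,

$$\max_{h\in H_n}|z_h^\top\xi|\le C\sqrt{ny}\sum_jjr_{j-1}\le C\sqrt{ny}.\tag{A.7}$$

*The quadratic term.* Let $w=2^J$ satisfy $n/p\le w<2n/p$. For $0\le j\le J$, obtain $h^{j-}$ and $h^{j+}$ by rounding each coordinate of $h$ down and up to a multiple of $w2^{-j}$. Obtain $\bar h$ by rounding each coordinate up to an element of $\{w,2w,4w,\ldots\}$. Coordinates exceeding $N_i$ are read as $N_i$ in $\Pi$, $I$, $Q$ and $d$. Then

$$h^{0-}\le\cdots\le h^{J-}=h=h^{J+}\le\cdots\le h^{0+}\le\bar h,\qquad d(\bar h)\le Cn .$$

As $h$ ranges over $H_n$, each $h^{j\pm}$ takes at most $e^{Cp(j+1)}$ values. It determines the coarser roundings on the same side, and $h^{0+}$ determines $\bar h$.

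Write $[W]=Z^\top WZ-\operatorname{tr}W$ and $\bar W=\lambda^{-1}\Gamma^{1/2}I_{\bar h}\Gamma^{1/2}-\Pi_{\bar h}$. Assumption 2.2(ii) gives $0\preceq\bar W\preceq\lambda^{-2}I$. Since $\Gamma$ has unit diagonal, $\operatorname{tr}\bar W=(\lambda^{-1}-1)d(\bar h)$. Telescoping gives

$$Q(h)=[\Pi_{h^{0-}}]+\sum_{j=1}^J[\Pi_{h^{j-}}-\Pi_{h^{(j-1)-}}],$$

$$-Q(h)=[\bar W]+[\Pi_{\bar h}-\Pi_{h^{0+}}]+\sum_{j=1}^J[\Pi_{h^{(j-1)+}}-\Pi_{h^{j+}}]-\lambda^{-1}\{\|I_{\bar h}\xi\|^2-d(\bar h)\}.$$

Every bracketed matrix is positive semidefinite, so only upper tails are needed. Count the brackets outside the sums as level $0$. A matrix at level $j$ has trace at most $Cn2^{-j}$ and takes at most $e^{Cp(j+1)}$ values. Apply (A.6) to each value with $x=(j+1)y$. Outside an event of probability $Ce^{-y/2}$, the brackets in either line sum to at most

$$C\{\delta n+\sqrt{ny}+(J+1)^2y\}\le C(\delta n+Al\sqrt{np}),\tag{A.8}$$

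because $(J+1)^2\le C\sqrt{n/p}$. By Lemma A.1(iii), the last term in the second line is $O_p(\rho)n$, uniformly in $l$ and $h$.

The exceptional probabilities sum over $l$ to at most $Ce^{-A/2}$. Each $h\in H$ satisfies $n/2\le R(h)\le n$ for some $l$. After division by $n$, the bounds (A.7) and (A.8) are at most $C(\delta+Al2^{-l/2}\sqrt{p/R_*})\le CA\rho$. As $A$ is arbitrary, the lemma follows. ∎

### A.2. Proofs of Theorems 2.1–2.4

#### A.2.1. Proof of Theorem 2.1

All $O_p$ terms are uniform in $h\in H$. Let $P_h$ be the hat matrix and $S$ the set of coordinates of model $h$. Write $\hat g_h=T^{-1/2}\hat\beta_h^\top\phi$. We have $Y-\Phi\beta_h=\Phi z_h+\bar G+e$. By (A.1) and Lemma A.1,

$$\|z_h\|^2\le R(h)/\lambda,\qquad\|I_h\Phi^\top(\Phi z_h+\bar G)\|=\|I_h\{(\hat\Gamma-\Gamma)z_h+\zeta\}\|=O_p(\delta\sqrt{R(h)}).$$

Lemma A.4 gives $\|\xi_S\|^2=O_p(R(h))$. On $\mathcal G$ we have $\|\hat\Gamma_{SS}^{-1}-\Gamma_{SS}^{-1}\|\le C\delta$. Consequently,

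$$\|P_he\|^2=d(h)+O_p(\rho R(h)),\qquad\|P_h(\Phi z_h+\bar G)\|=O_p(\delta\sqrt{R(h)}),$$

and

$$\|\hat\beta_h-\mu\|^2=O_p(R(h)).\tag{A.9}$$

Also,

$$\|\Phi z_h+\bar G\|^2=z_h^\top\hat\Gamma z_h+2z_h^\top\zeta+\|\bar G\|^2=R(h)-d(h)+b_T+O_p(\delta R(h)).$$

Since $T\hat D(h)=\|P_he\|^2+\|(I-P_h)(\Phi z_h+\bar G)\|^2$, this proves (2.1).

Similarly, expand $RSS(h)=\|(I-P_h)(\Phi z_h+\bar G+e)\|^2$ and use Lemma A.4 for the cross term $2z_h^\top\xi$. We obtain

$$RSS(h)+2d(h)=\|e+\bar G\|^2-B+R(h)\{1+O_p(\rho)\}.\tag{A.10}$$

Assumption 2.3 gives $B\le R(N)/2$, so $B\le M+1$. Assumption 2.1 gives $\|e+\bar G\|^2=T+O_p(\sqrt T+B)$. Hence

$$RSS(N)=T+O_p(\sqrt T+M).\tag{A.11}$$

Put $s(h)=RSS(h)/\{T-d(h)\}$. Suppose that $GCV(h')\ge(1-\varepsilon/T)GCV(h)$, where $\varepsilon\in\{0,1\}$. The inequality $(1-x)^2\ge1-2x$ gives

$$RSS(h')\ge(1-\varepsilon/T)\big[RSS(h)-2s(h)\{d(h')-d(h)\}\big].$$

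The expression in square brackets is at most $2Ts(h)$. Therefore

$$RSS(h')-RSS(h)\ge-2s(h)\{d(h')-d(h)+\varepsilon\}.\tag{A.12}$$

Take $h=\hat h$, $h'=N$ and $\varepsilon=0$. Then $0\le RSS(\hat h)-RSS(N)\le2Ms(\hat h)$, so (A.11) gives $s(\hat h)=1+O_p(\delta)$.

Next let $h'$ minimize $R$. By (A.10) and (A.12), $R(\hat h)\le R_*+O_p(\rho)R(\hat h)$. Thus $R(\hat h)=R_*\{1+O_p(\rho)\}$.

Finally, (2.1) gives $T\min_h\hat D(h)=R_*\{1+O_p(\rho)\}+b_T$. Since $b_T\ge-R_*/2$, this exceeds $R_*/3$ with probability tending to one. Hence, uniformly in $h$,

$$\mathcal E(h)=O_p\big(R(h)/R_*-1+\rho\big).\tag{A.13}$$

This proves (2.2). ∎

#### A.2.2. Proof of Theorem 2.2

Here $\Gamma=I$, $B=0$ and $\ell=1$, and $\nu$ may be taken arbitrarily large. The only nonzero entries of $\mu$ are $\mu_{ik}=\sqrt k+\omega_i$. So $R_*=1+\sum_i\min(k,\mu_{ik}^2)$, and the preliminary claims follow.

Let $\xi_0$ be the constant coordinate of $\xi$, and put

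$$L_i(m)=\sum_{j\le m}\xi_{ij}^2+\mu_{ik}^2\,1\{m<k\},\qquad\Delta_i=L_i(\tilde h_i)-\min_mL_i(m).$$

By Lemma A.1(i), $T\hat D(h)=\xi_0^2+\sum_iL_i(h_i)+O_p(\delta pk)$ uniformly in $h$ and $\omega$. Therefore

$$T\{\hat D(\tilde h)-\min_h\hat D(h)\}=\sum_i\Delta_i+o_p(p\sqrt k).\tag{A.14}$$

Fix $i$ and all signs except $\omega_i$. Let $P_\pm$ be the two resulting laws and $G^\pm$ their mean vectors. Let $\xi^\pm$ be the $i$th block of $\Phi^\top(Y-G^\pm)$, and let $\hat\Gamma_i$ be the $i$th diagonal block of $\hat\Gamma$. With $u_k$ the $k$th unit vector,

$$\xi^-=\xi^++2\hat\Gamma_iu_k,\qquad\log(dP_-/dP_+)=-2\xi_k^+-2(\hat\Gamma_i)_{kk}.$$

Under $P_+$ we can write $\xi^+=\hat\Gamma_i^{1/2}\gamma$, with $\gamma\sim N(0,I_k)$ independent of the design. The event

$$|\gamma_k+1|\le0.01,\qquad\Big|\sum_{j<k}\gamma_j^2-(k-1)\Big|\le\sqrt k/4$$

has probability at least some absolute $c_0>0$. On its intersection with $\mathcal G$, both $\|\xi^+-\gamma\|$ and $\|\xi^--\gamma-2u_k\|$ are at most $C\delta\sqrt k=o(1)$. So for large $T$ the event

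$$\mathcal A=\big\{\,\big|\|\xi^\pm\|^2-k\big|\le\sqrt k/2\text{ for both signs},\ \ dP_-/dP_+\ge1/2\,\big\}$$

satisfies $P_+(\mathcal A)\ge c_0/2$.

On $\mathcal A$, if $\omega_i=1$ and $\tilde h_i<k$, then $\Delta_i\ge(\sqrt k+1)^2-\|\xi^+\|^2\ge\sqrt k/2$. If $\omega_i=-1$ and $\tilde h_i=k$, then $\Delta_i\ge\|\xi^-\|^2-(\sqrt k-1)^2\ge\sqrt k/2$. It follows that

$$P_+(\Delta_i\ge\sqrt k/2)+P_-(\Delta_i\ge\sqrt k/2)\ge\tfrac12P_+(\mathcal A)\ge c_0/4 .$$

Now draw $\omega$ uniformly. The fraction of indices with $\Delta_i\ge\sqrt k/2$ has mean at least $c_0/8$. It is therefore at least $c_0/16$ with probability at least $c_0/16$. Also $T\min_h\hat D(h)\le\|P_Ne\|^2$, whose mean is at most $pk+1$. Markov's inequality and (A.14) finish the proof. ∎

#### A.2.3. Proof of Theorem 2.3

(i) Every $h\in H$ satisfies

$$GCV(h)\ge RSS(N)/T\ge e^{-4(M+1)/T}\,GCV(N).$$

Each move multiplies $GCV$ by less than $e^{-1/T}$, so there are at most $4(M+1)$ moves. Each point has at most $M$ neighbours.

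(ii) All $O_p$ terms are now uniform over $h\in\mathcal L$, and we work on $\mathcal G$. Put $\rho'=\rho+\kappa_T$, $K=\Gamma-I$, $u=\hat\beta_h-\mu$ and $v=\Phi^\top(Y-\Phi\hat\beta_h)$. Changing $\hat\beta_h$ by a vector $\Delta$ changes the residual sum of squares by $\Delta^\top\hat\Gamma\Delta-2\Delta^\top v$.

Suppose that $\Delta$ is supported on block $i$, and that $\hat\beta_h+\Delta$ belongs to the model $h'\in H$ obtained from $h$ by replacing $h_i$ with $h_i'$. Then (A.12) gives

$$\Delta^\top\hat\Gamma\Delta-2\Delta^\top v\ge-2s(h)(h_i'-h_i+1).\tag{A.15}$$

*Step 1: the residual correlations are small.* For $1\le k\le N_i$, let $\Delta$ consist of the entries $v_{ij}$, $j\le k$, and let $h_i'=\max(h_i,k)$. The diagonal blocks of $\Gamma$ are identity matrices, so $\Delta^\top\hat\Gamma\Delta\le\frac32\|\Delta\|^2$. By (A.15),

$$\sum_{j\le k}v_{ij}^2\le8k\,s(h).\tag{A.16}$$

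This constraint plays the role of the one defining the Dantzig selector of Candès and Tao (2007). The constant coordinate of $v$ is zero. Hence

$$0\le RSS(h)-RSS(N)=v^\top\hat\Gamma^{-1}v\le CMs(h),$$

and (A.11) gives $s(h)=1+O_p(\delta)$.

*Step 2: $Ku$ is small.* We have $v=\xi+\zeta-\hat\Gamma u$. Put $x=\xi-v$. By (A.9) and Lemma A.1,

$$\|\Gamma u-x\|=O_p(\delta\sqrt{R(h)}),\qquad\|x\|=O_p(\sqrt{R(h)}).$$

Let $I_{(k)}$ keep the constant and the coordinates with $j\le k$. By (A.16), $\|I_{(k)}x\|\le\|I_{(k)}\xi\|+\sqrt{8pk\,s(h)}$. Moreover $E\|I_{(k)}\xi\|\le\sqrt{2pk}$.

Let $m_0=\lfloor\log_2(R_*/p)\rfloor$, so that $\kappa(2^{m_0})\le\sqrt2\,\kappa_T$. Splitting $x$ into dyadic blocks gives

$$\|Kx\|\le\|K\|\,\|I_{(1)}x\|+\sum_{m<m_0}\kappa(2^m)\|I_{(2^{m+1})}x\|+\kappa(2^{m_0})\|x\|=O_p(\rho'\sqrt{R(h)}).$$

Since $K$ commutes with $\Gamma$,

$$\|Ku\|\le\lambda^{-1}\|K\Gamma u\|=O_p(\rho'\sqrt{R(h)}).\tag{A.17}$$

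*Step 3: comparison with the global minimum.* Take $\Delta=\hat\beta_{\hat h}-\hat\beta_h$, and write it as $\sum_{i=0}^p\Delta^{(i)}$ by blocks, with block $0$ the constant. Both $h$ and $\hat h$ belong to $\mathcal L$, and $R(\hat h)=O_p(R_*)$. So (A.9) and (A.17) give $\|\Delta\|=O_p(\sqrt{R(h)})$ and $\|K\Delta\|=O_p(\rho'\sqrt{R(h)})$. Therefore

$$\Delta^\top\hat\Gamma\Delta-\sum_i\Delta^{(i)\top}\hat\Gamma\Delta^{(i)}=\Delta^\top K\Delta+O_p(\delta\|\Delta\|^2)=O_p(\rho'R(h)).$$

Apply (A.15) to each $\Delta^{(i)}$, $i\ge1$, with $h_i'=\hat h_i$. Block $0$ contributes a nonnegative amount. Summing gives

$$RSS(\hat h)-RSS(h)\ge-2s(h)\{d(\hat h)-d(h)+p\}-O_p(\rho'R(h)).$$

Now $p\le\rho^2R_*$ and $s(h)=1+O_p(\delta)$. Thus (A.10) yields $R(h)\le R(\hat h)+O_p(\rho')R(h)$. Hence $R(h)=R_*\{1+O_p(\rho')\}$, and (A.13) completes the proof. ∎

#### A.2.4. Proof of Theorem 2.4

Alimonti and Kann (2000) proved that maximum cut is APX-complete on graphs of degree at most three. So there is $\epsilon_0>0$ for which it is NP-hard to find, in such graphs, a cut of at least $1-\epsilon_0$ times the maximum size.

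Take such a graph, with $p$ vertices, none of them isolated. Let $\deg(i)$ be the degree of vertex $i$ and let $m^*$ be the maximum cut size. Then $m^*\ge p/4$. Colour the edges greedily with five colours so that each colour class is a matching. Let $k=2^m\in[p,2p)$, $T=k^5$ and $H=\{0,\ldots,k\}^p$. Let $\vartheta\le1/8$ be a power of $1/2$, to be chosen below.

Each $X_{ti}$ is a number whose binary digits encode signs $\varepsilon_{i0},\ldots,\varepsilon_{im}$. These are generated independently for each $t$ as follows. First draw all the signs independently and uniformly. Then choose each of the five colours with probability $\vartheta$, or no colour with probability $1-5\vartheta$. Along every edge $\{i,l\}$ of the chosen colour, with $i<l$, replace $\varepsilon_{lm}$ by $\varepsilon_{im}$.

Let $f_{ij}$ be the Walsh function $\prod_r\varepsilon_{ir}^{j_r}$, where $j=\sum_rj_r2^r$ is the binary expansion. In particular $f_{ik}=\varepsilon_{im}$. Let the $e_t$ be independent uniform signs, and put

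$$g_i=k^{-2}\{1-\vartheta\deg(i)/2\}f_{ik}.$$

The data are rational and can be generated exactly in time polynomial in $p$.

Here $\phi_{ij}=f_{ij}$. The only nonzero off-diagonal entries of $\Gamma$ equal $\vartheta$, and they link $(i,k)$ to $(l,k)$ when $\{i,l\}$ is an edge. Thus Assumptions 2.1–2.3 hold with $\lambda=1/2$, $\ell=1$, $\nu=8$ and $B=0$. The nonzero entries of $\mu$ are $\mu_{ik}=\sqrt k\{1-\vartheta\deg(i)/2\}$.

For $h\in H$, let $U=\{i:h_i<k\}$ and $\mu_U=(I-I_h)\mu$. Let $\operatorname{cut}(U)$ be the number of edges leaving $U$. The sum of the degrees in $U$ is $\operatorname{cut}(U)$ plus twice the number of edges inside $U$. Hence

$$\mu_U^\top\Gamma\mu_U=k\{|U|-\vartheta\operatorname{cut}(U)+O(\vartheta^2p)\},$$

with an absolute implied constant. Projecting onto model $h$ lowers this quantity by at most $\lambda^{-1}\|I_h\Gamma\mu_U\|^2\le18\vartheta^2kp$. Also $d(h)\ge1+k(p-|U|)$, with equality when $h_i=0$ on $U$. Therefore

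$$R(h)\ge k\{p-\vartheta\operatorname{cut}(U)-C\vartheta^2p\},\qquad R_*\le1+k\{p-\vartheta m^*+C\vartheta^2p\}.\tag{A.18}$$

For small $\vartheta$ this gives $R_*\asymp kp$, so Theorem 2.1 applies. It applies along any sequence of graphs, and hence uniformly over graphs.

Put $c=\vartheta^2$ and run the supposed algorithm on simulated data. Here $b_T=0$. So by (2.1), for large $p$, we have $R(\tilde h)\le(1+2\vartheta^2)R_*$ with probability at least $1/2$. On this event (A.18) shows that $\tilde U=\{i:\tilde h_i<k\}$ satisfies

$$m^*-\operatorname{cut}(\tilde U)\le C\vartheta p\le4C\vartheta m^*,$$

with $C$ absolute. Choose $\vartheta$ so that $4C\vartheta\le\epsilon_0$. Repeat the experiment and keep the largest cut, and treat graphs of bounded size by enumeration. This solves an NP-hard problem in randomized polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
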